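# Facets of the Symmetric Quadratic Semi-Assignment Polytope from Metrics and Triangle-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saito proved that the curtain inequalities define facets of the symmetric quadratic semi-assignment polytope with $m$ rows and $n$ labels. We replace the Boolean inequality underlying them by an arbitrary facet of the Boolean quadric polytope. We classify the resulting facets whenever the Boolean facet is not invariant under complementation, is a facet of the cut cone, or is an odd clique inequality invariant under complementation. Each fixed facet of the cut cone generates $2^{\Theta(n^2)}$ facets, which can be separated in polynomial time. For the triangle inequality they correspond to the extreme rays of the metric cone. For the odd clique inequalities they correspond to maximal triangle-free graphs. Hence the polytope has $2^{\Theta(n^2)}$ facets for every fixed $m\ge3$, of which only $O(2^n)$ are curtain facets. For $m=2$, the curtain and nonnegativity inequalities give all facets.

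**Keywords:** quadratic semi-assignment, polytope, facets, metric cone

## 1 Introduction

Let $M$ be a set of $m\ge2$ *rows* and $N$ a set of $n\ge2$ *labels*. The *quadratic semi-assignment problem* (QSAP), which models scheduling and hub location, is

$$\text{min.}\quad \sum_{i\in M}c_{i\sigma_i}+\sum_{i<j}f_{ij}\,d_{\sigma_i\sigma_j}\qquad\text{s. t.}\quad \sigma\in N^M .$$

When $d$ is symmetric, the objective is linear in the indicator variables

$$x_{ik}=[\sigma_i=k],\qquad y_{ikjk}=[\sigma_i=\sigma_j=k],\qquad z_{ikjl}=[\{\sigma_i,\sigma_j\}=\{k,l\}],$$

where $\{i,j\}$ and $\{k,l\}$ are unordered pairs of distinct elements. The convex hull of the vectors $(x,y,z)$ is the polytope $\mathrm{SQSAP}_{m,n}$ of Saito [13]. His main theorem [13, Theorem 16] states that the *curtain inequality*

$$\sum_{k\in S}x_{ik}-\sum_{k\in S}y_{ikjk}-\sum_{\{k,l\}\subseteq S}z_{ikjl}\ \ge\ 0\qquad(i\ne j,\ \emptyset\ne S\subsetneq N)\tag{1}$$

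defines a facet. He takes $S$ to avoid one fixed label, which loses nothing because $(i,j,S)$ and $(j,i,N\setminus S)$ give equivalent inequalities. Curtain inequalities originate in the work of Jünger and Kaibel [8] on the symmetric quadratic assignment polytope.

More is known about the polytope $\mathrm{QSAP}_{m,n}$ that does not exploit symmetry [14]. Koster, van Hoesel and Kolen [9] lift its facets by copying labels, and Pironio [12] does so for Bell polytopes. Eriksson et al. [6] study the same operation for three rows and find by computer some facets that it does not produce. A facet inequality of $\mathrm{QSAP}_{m,n}$ with symmetric coefficients also defines a facet of $\mathrm{SQSAP}_{m,n}$. Copying therefore turns a nontrivial facet of Padberg's Boolean quadric polytope $\mathrm{BQP}_m$ [11] into facets of $\mathrm{SQSAP}_{m,n}$, but into fewer than $2^n$ of them. The inequality (1) is the copy of $\xi_i(1-\xi_j)\ge0$. A fully symmetrized relative of the three-row polytope is studied by del Valle, Dukes and Garaschuk [4]. We know of no earlier family with more than $2^{O(n)}$ facets of $\mathrm{SQSAP}_{m,n}$ for fixed $m$.

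We start from the observation that a symmetric inequality is determined by its restrictions to pairs of labels. We fix a facet $A$ of $\mathrm{BQP}_m$ and ask for *all* facets whose nonconstant restrictions are copies of $A$. The answer depends on how $A$ behaves under the complementation $\xi\mapsto\mathbf 1-\xi$ (Theorem 5).

- If $A$ is not invariant, only copying produces such facets. Saito's theorem is the simplest instance of this case.
- If $A$ is invariant and tight at the origin, that is, a facet of the cut cone, then the facets correspond bijectively to the extreme rays of an explicit cone $K_A$. For every fixed such $A$ there are $2^{\Theta(n^2)}$ of them (Theorem 10).
- For the remaining $A$, the facets are indexed by graphs on $N$. We give a sufficient condition in general, and an exact one for the invariant odd clique inequalities (Theorem 7).

Sections 2 and 3 set up the polytopes and the restrictions. Section 4 proves the classification and describes the two-row polytope. Section 5 counts facets, and Section 6 treats separation and LP bounds.

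## 2 SQSAP-polytope and Boolean quadric polytope

We use three facts from [13]. The affine hull of $\mathrm{SQSAP}_{m,n}$ is given by

$$\sum_k x_{ik}=1,\qquad 2y_{ikjk}+\sum_{l\ne k}z_{ikjl}=x_{ik}+x_{jk}.\tag{2}$$

Deleting the coordinates that involve one fixed label maps the polytope isomorphically onto a full-dimensional polytope $\mathrm{SQSAP}^\star_{m,n^\star}$. For $n\ge3$, the inequalities $y_{ikjk}\ge0$ and $z_{ikjl}\ge0$ define facets.

We identify an affine function on the polytope with its values on the assignments $\sigma\in N^M$. After eliminating $y$ by (2), these functions form the space $\mathcal Q$ of all

$$F(\sigma)=\sum_i u_i(\sigma_i)+\sum_{i<j}q_{ij}(\sigma_i,\sigma_j),\qquad q_{ij}(k,l)=q_{ij}(l,k),\quad q_{ij}(k,k)=0.\tag{3}$$

We put $q_{ji}=q_{ij}$. The valid inequalities $F\ge0$ form a cone $\mathcal Q_+$. By standard polyhedral theory, the following are equivalent for a nonzero $F\in\mathcal Q_+$:

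- $F$ defines a facet;
- $F$ spans an extreme ray of $\mathcal Q_+$;
- every $G\in\mathcal Q$ that vanishes on the zeros of $F$ is a multiple of $F$.

The same statements hold for $\mathrm{BQP}_m$, whose affine functions are the polynomials of degree at most two on $\{0,1\}^M$. Each of these has a unique expression

$$A(\xi)=\alpha+\sum_i g_i\xi_i+\sum_{i<j}a_{ij}|\xi_i-\xi_j|.\tag{4}$$

Put $\bar A(\xi)=A(\mathbf 1-\xi)$. Then $\bar A$ has coefficients $-g$ and $a$, so $A=\bar A$ if and only if $g=0$. We write $\chi_T$ for the characteristic vector of $T$, and call $T\subseteq M$ a *root* if $A(\chi_T)=0$. For disjoint $T,U\subseteq M$, put $a(T:U)=\sum_{i\in T,\,j\in U}a_{ij}$, where $a_{ji}=a_{ij}$.

**Lemma 1.** *Let $A$ define a facet of $\mathrm{BQP}_m$. Then $a\neq0$. If $A$ is not a multiple of any $\xi_i\xi_j$, then*

(a) *any two rows lie in a common root;*

(b) *some root $T$ contains a row $i$ with $g_i+a(i:M\setminus T)\ne0$.*

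*Proof.* A nonnegative affine function on a cube is a nonnegative combination of the functions $\xi_j$ and $1-\xi_j$. None of these is extreme, since for example $\xi_j=\xi_j\xi_i+\xi_j(1-\xi_i)$. Hence $a\ne0$.

If no root contains both $i$ and $j$, then $\xi_i\xi_j$ vanishes on all roots and is a multiple of $A$. This proves (a).

Suppose that (b) fails. Then each function $B_i=\xi_i\bigl(g_i+\sum_{j\ne i}a_{ij}(1-\xi_j)\bigr)$ vanishes on all roots. Some $B_i$ is nonzero because $a\ne0$. Hence $A=\xi_iL$, where $L$ is a nonnegative affine function of the other variables. By extremality, $A$ is a multiple of some $\xi_i\xi_j$ or $\xi_i(1-\xi_j)$. The first is excluded. The second equals $\frac12(\xi_i-\xi_j)+\frac12|\xi_i-\xi_j|$ and satisfies (b) with $T=\{i,j\}$, a contradiction. □

## 3 Two-label restrictions and copying

For $F\in\mathcal Q$ and distinct labels $k,l$, define $F^{kl}(\xi)=F(\sigma)$, where $\sigma_i=k$ if $\xi_i=1$ and $\sigma_i=l$ otherwise. By (3),

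$$F^{kl}(\xi)=F(l,\dots,l)+\sum_i\bigl(u_i(k)-u_i(l)\bigr)\xi_i+\sum_{i<j}q_{ij}(k,l)\,|\xi_i-\xi_j|.\tag{5}$$

**Lemma 2.** *Suppose that $F^{kl}=0$ for every edge $kl$ of a connected graph on $N$. Then $F(\sigma)=\sum_{i<j}q_{ij}(\sigma_i,\sigma_j)$, and every $q_{ij}$ vanishes on the edges. In particular, a function in $\mathcal Q$ is determined by its restrictions.*

*Proof.* By (5) and the uniqueness of (4), each $q_{ij}$ vanishes on the edges, each $u_i$ is constant, and $\sum_iu_i=0$. □

For $\emptyset\ne S\subsetneq N$, define the *copy* $A^S\in\mathcal Q$ by

$$A^S(\sigma)=A\bigl((\chi_S(\sigma_i))_{i\in M}\bigr).$$

Note that $A^S=\bar A^{N\setminus S}$. The next proposition is the symmetric counterpart of the lifting theorems in [9, 12], which cover the nontrivial $A$. We give a direct proof that also covers (1) and identifies the exceptions.

**Proposition 3.** *Let $A$ define a facet of $\mathrm{BQP}_m$, and let $\emptyset\ne S\subsetneq N$. Then $A^S$ defines a facet of $\mathrm{SQSAP}_{m,n}$ if and only if neither of the following holds:*

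- *$A$ is a multiple of some $\xi_i\xi_j$ and $|S|\ge2$;*
- *$\bar A$ is a multiple of some $\xi_i\xi_j$ and $|N\setminus S|\ge2$.*

*Proof.* In an exceptional case, $A^S$ is a positive combination of several variables $y$ and $z$, so it is not extreme. Otherwise, let $G\in\mathcal Q$ have data $u_i,q_{ij}$ and vanish on the zeros of $A^S$.

(a) For $k\in S$ and $l\notin S$, the function $G^{kl}$ vanishes on the roots of $A$. Thus $G^{kl}=\lambda_{kl}A$ for some $\lambda_{kl}$. By (5), $u_i(k)-u_i(l)=\lambda_{kl}g_i$ and $q_{ij}(k,l)=\lambda_{kl}a_{ij}$.

(b) Let $k,k'\in S$ be distinct, let $l\notin S$, and let $T$ be a root. Give the label $l$ to $M\setminus T$, and give $k$ or $k'$ arbitrarily to each row of $T$. All these assignments are zeros of $G$. Writing $G$ in the form (4) on the cube $\{0,1\}^T$ and using (a), we obtain

$$q_{ij}(k,k')=0,\qquad(\lambda_{kl}-\lambda_{k'l})\bigl(g_i+a(i:M\setminus T)\bigr)=0$$

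for all $i\in T$ and $j\in T\setminus\{i\}$. Since $|S|\ge2$ here, both parts of Lemma 1 apply. They give $q_{ij}(k,k')=0$ for all $i,j$, and $\lambda_{kl}=\lambda_{k'l}$.

(c) Apply (b) to $\bar A$ and $N\setminus S$ as well. It follows that all $\lambda_{kl}$ equal one number $\lambda$, and that every $q_{ij}$ vanishes on pairs inside $S$ and on pairs inside $N\setminus S$.

Lemma 2, applied to $G-\lambda A^S$ and the complete bipartite graph between $S$ and $N\setminus S$, now gives $G=\lambda A^S$. □

**Definition 4.** Let $A$ define a facet of $\mathrm{BQP}_m$. A facet of $\mathrm{SQSAP}_{m,n}$, defined by $F\ge0$, has *type $A$* if every $F^{kl}$ is either constant or a positive multiple of $A$ or $\bar A$.

At least one restriction of such an $F$ is nonconstant, since otherwise $F$ would be constant by (5).

## 4 The facets of type $A$

Let $d\in\mathbb R^{\binom N2}$, regarded as a symmetric function with $d(k,k)=0$. Define

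$$F_d(\sigma)=\sum_{i<j}a_{ij}\,d(\sigma_i,\sigma_j),\qquad K_A=\{d\mid F_d(\sigma)\ge0\text{ for all }\sigma\in N^M\}.$$

In coordinates, $F_d\ge0$ is the inequality

$$\sum_{i<j}\sum_{k<l}a_{ij}\,d(k,l)\,z_{ikjl}\ge0.\tag{6}$$

For a simple graph $H$ on $N$, define

$$F_H(\sigma)=\alpha+\sum_{i<j}a_{ij}\,[\sigma_i\sigma_j\in E(H)].$$

**Theorem 5.** *Let $A$, written as in (4), define a facet of $\mathrm{BQP}_m$.*

(i) *If $g\ne0$, the facets of type $A$ are exactly those defined by the copies $A^S$ that are not exceptional in Proposition 3.*

(ii) *If $g=0$ and $\alpha=0$, then $K_A$ is a pointed cone, and $d\mapsto F_d$ induces a bijection from its extreme rays onto the facets of type $A$. In particular, (6) defines a facet if and only if $d$ spans an extreme ray of $K_A$.*

(iii) *If $g=0$ and $\alpha>0$, every facet of type $A$ is defined by some $F_H$. Conversely, if $F_H\ge0$ and $H$ has diameter at most two, then $F_H$ defines a facet of type $A$.*

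*Proof of* (i). The nonexceptional copies define facets by Proposition 3, and these have type $A$.

Conversely, let $F$ define a facet of type $A$. By (5), for each pair $(k,l)$ there is a real number $t_{kl}$ with

$$u_i(k)-u_i(l)=t_{kl}\,g_i,\qquad q_{ij}(k,l)=|t_{kl}|\,a_{ij}\qquad\text{for all }i,j.$$

Moreover, $F^{kl}=t_{kl}A$ whenever $t_{kl}>0$. Choose $i_0$ with $g_{i_0}\ne0$ and put $\varphi=u_{i_0}/g_{i_0}$. Then $t_{kl}=\varphi(k)-\varphi(l)$, so $\varphi$ is not constant.

Let $\varphi_0<\dots<\varphi_s$ be the values of $\varphi$. Put $S_p=\{k\mid\varphi(k)\ge\varphi_p\}$ and

$$F'=\sum_{p=1}^s(\varphi_p-\varphi_{p-1})A^{S_p}.$$

The functions $F$ and $F'$ have the same differences $u_i(k)-u_i(l)$ and the same $q_{ij}$. Hence $F-F'$ is constant. If $\varphi(k)=\varphi_s$ and $\varphi(l)=\varphi_0$, both restrict to $(\varphi_s-\varphi_0)A$ on $(k,l)$. Thus $F=F'$. By extremality, $F$ is a positive multiple of $A^{S_1}$.

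*Proof of* (ii). Let $\Phi$ be the set of $F\in\mathcal Q_+$ such that every $F^{kl}$ vanishes on the roots of $A$. It is defined by requiring $F(\sigma)=0$ for certain $\sigma$, so it is a face of $\mathcal Q_+$.

(a) If $F\in\Phi$, then $F^{kl}=d(k,l)A$ for some numbers $d(k,l)\ge0$, because $A$ defines a facet. These numbers are symmetric because $A=\bar A$. Since also $F_d^{kl}=d(k,l)A$, Lemma 2 gives $F=F_d$.

(b) Conversely, $F_d\in\Phi$ for every $d\in K_A$. Thus $d\mapsto F_d$ is a linear isomorphism from $K_A$ onto $\Phi$, and $K_A$ lies in the nonnegative orthant.

(c) The extreme rays of $\Phi$ are the extreme rays of $\mathcal Q_+$ contained in $\Phi$. By (a), they define facets of type $A$.

(d) Let $F$ define a facet of type $A$. Since $g=0$, each $u_i$ is constant, so $F$ takes one value on all constant assignments. That value is $0$, because some restriction is a positive multiple of $A$ and $\alpha=0$. Hence every constant restriction is zero, and $F\in\Phi$.

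*Proof of* (iii). Let $F$ define a facet of type $A$. As in (d) above, $F$ takes one value $c$ on all constant assignments. If $F^{kl}=rA$, then $r=c/\alpha$. We may therefore scale $F$ so that every restriction equals $A$ or the constant $\alpha$. Let $H$ consist of the pairs where it equals $A$. Then $F=F_H$ by Lemma 2.

Conversely, let $F_H\ge0$, let $H$ have diameter at most two, and let $G\in\mathcal Q$ vanish on the zeros of $F_H$. For each edge $kl$ we have $G^{kl}=\lambda_{kl}A$, and so

$$G(k,\dots,k)=\lambda_{kl}\alpha=G(l,\dots,l).$$

As $H$ is connected, all $\lambda_{kl}$ equal one number $\lambda$. By Lemma 2, $G'=G-\lambda F_H$ has the form $\sum_{i<j}q_{ij}(\sigma_i,\sigma_j)$ with every $q_{ij}$ vanishing on $E(H)$.

Let $k,l$ be distinct and nonadjacent, with a common neighbor $p$. Given rows $i,j$, choose a root $T$ containing both. This is possible by Lemma 1(a), since $g=0$. Give the label $p$ to $M\setminus T$, and give $k$ or $l$ arbitrarily to each row of $T$. On these assignments $F_H$ equals $A(\chi_T)=0$. Hence

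$$\sum_{\{i',j'\}\subseteq T}q_{i'j'}(k,l)\,|\eta_{i'}-\eta_{j'}|=0\qquad\text{for all }\eta\in\{0,1\}^T.$$

This gives $q_{ij}(k,l)=0$. Thus $G'=0$, and $F_H$ defines a facet. Its restrictions are $A$ and $\alpha$, so it has type $A$. □

For $A=\xi_i(1-\xi_j)$, part (i) gives Saito's theorem together with a converse: the curtain facets are the only facets of this type.

The functions in part (ii) are the facets of the cut cone on $m\ge3$ points, by the covariance map and the zero-lifting theorem [5]. The first of them is the triangle inequality $|\xi_1-\xi_2|+|\xi_2-\xi_3|-|\xi_1-\xi_3|\ge0$. Its cone $K_A$ is the *metric cone* $\mathrm{MET}_n$ of all semimetrics on $N$.

**Corollary 6.** *Let $h,i,j$ be distinct rows. The inequality*

$$\sum_{k<l}d(k,l)\,\bigl(z_{hkil}+z_{ikjl}-z_{hkjl}\bigr)\ge0\tag{7}$$

*defines a facet of $\mathrm{SQSAP}_{m,n}$ if and only if $d$ spans an extreme ray of $\mathrm{MET}_n$.* □

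The inequalities (7) have the form of the classical metric conditions for multicommodity flows [10]. Cut semimetrics give the copies $A^S$. The path metric of $K_{2,3}$ is extreme and is not a cut, so it gives a further facet already for $m=3$ and $n=5$. Avis [2] showed that $\mathrm{MET}_n$ has at least $2^{(1/2-o(1))n^2}$ extreme rays.

We turn to part (iii). For $Q\subseteq M$ with $|Q|=2h+1\ge3$, Padberg's clique inequality

$$A_Q=\Bigl(\sum_{i\in Q}\xi_i-h\Bigr)\Bigl(\sum_{i\in Q}\xi_i-h-1\Bigr)=h(h+1)-\sum_{\{i,j\}\subseteq Q}|\xi_i-\xi_j|\ \ge\ 0$$

defines a facet of $\mathrm{BQP}_m$ [11].

**Theorem 7.** *The inequality*

$$\sum_{\{i,j\}\subseteq Q}\ \sum_{kl\in E(H)}z_{ikjl}\le h(h+1)\tag{8}$$

*defines a facet of $\mathrm{SQSAP}_{m,n}$ if and only if $H$ is a maximal triangle-free graph on $N$. These are all the facets of type $A_Q$.*

*Proof.* The inequality (8) is $F_H\ge0$. If $H$ is triangle-free, then so is the graph on $Q$ with edges $\{ij\mid\sigma_i\sigma_j\in E(H)\}$. Mantel's theorem then gives (8). If $H$ has a triangle, give its three labels to $h$, $h$ and $1$ rows of $Q$. The left side becomes $h^2+2h$, so (8) is not valid.

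If a new edge $kl$ can be added to $H$ without creating a triangle, then

$$F_H=F_{H+kl}+\sum_{\{i,j\}\subseteq Q}z_{ikjl}.$$

Both summands are valid and nonzero. Only the second vanishes on constant assignments, so $F_H$ is not extreme.

If $H$ is maximal, any two nonadjacent labels have a common neighbor. Theorem 5(iii) then shows that (8) defines a facet, and that there are no other facets of this type. □

There are $2^{(1/8+o(1))n^2}$ maximal triangle-free graphs on $N$ [3]. The copies $A_Q^S$ correspond to the complete bipartite ones.

With only two rows, no further facets occur. The next theorem is a fractional form of Hakimi's theorem on orientations with prescribed degrees [7].

**Theorem 8.** *$\mathrm{SQSAP}_{2,n}$ is described by (2), $y\ge0$, $z\ge0$ and the curtain inequalities. For $n\ge3$ it has exactly $2^n-2+\binom{n+1}2$ facets.*

*Proof.* Let $F\in\mathcal Q_+$. Subtracting $\sum_kF(k,k)\,y_{1k2k}$ leaves a nonnegative function that vanishes on constant assignments. It has the form

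$$\varphi(\sigma_1)-\varphi(\sigma_2)+q(\sigma_1,\sigma_2).$$

Evaluating at $(k,l)$ and $(l,k)$ gives $q(k,l)\ge|\varphi(k)-\varphi(l)|$. After subtracting nonnegative multiples of the variables $z$, we are left with

$$2\max\{\varphi(\sigma_1)-\varphi(\sigma_2),0\}=2\sum_{p}(\varphi_p-\varphi_{p-1})\,\chi_{S_p}(\sigma_1)\bigl(1-\chi_{S_p}(\sigma_2)\bigr),$$

where $\varphi_p$ and $S_p$ are as in the proof of Theorem 5(i). This is a nonnegative combination of curtain inequalities.

For $n\ge3$, the $n$ variables $y$, the $\binom n2$ variables $z$ and the $2^n-2$ curtain inequalities define distinct facets. □

## 5 The number of facets of $\mathrm{SQSAP}_{m,n}$

We show that the abundance found by Avis for the triangle inequality occurs for *every* $A$ in Theorem 5(ii). We first show that $K_A$ contains a box of fixed width and satisfies a weak triangle inequality.

**Lemma 9.** *Let $A$ define a facet of $\mathrm{BQP}_m$ with $g=0$ and $\alpha=0$, and put $\varepsilon=1/(2m)$.*

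(a) *We have $\mathbf 1+\varepsilon w\in K_A$ for all $w\in[-1,1]^{\binom N2}$.*

(b) *There is $\kappa>0$, depending only on $A$, such that $|d(k,l)-d(k,p)|\le\kappa\,d(l,p)$ for all $d\in K_A$ and all $k,l,p\in N$.*

*Proof.* (a) Fix $\sigma$, and let $T_1,\dots,T_t$ be its nonempty label classes, so that $t\le m$. Put $b_r=A(\chi_{T_r})\ge0$ and $c_{rs}=a(T_r:T_s)$. Then

$$f:=\sum_{r<s}c_{rs}=\tfrac12\sum_rb_r\ge0 .$$

From $0\le A(\chi_{T_r\cup T_s})=b_r+b_s-2c_{rs}$ we obtain $\sum_{r<s}\max\{c_{rs},0\}\le(t-1)f$. Hence $\sum_{r<s}|c_{rs}|\le2mf$, and

$$F_{\mathbf 1+\varepsilon w}(\sigma)\ge f-2m\varepsilon f=0.$$

(b) We claim that there are a root $T$ and a row $j\notin T$ with $a(T:j)\ne0$. Suppose not. Complements of roots are roots, so each function $A_j=\sum_{i\ne j}a_{ij}|\xi_i-\xi_j|$ vanishes on all roots. Each $A_j$ is therefore a multiple of $A$.

Choose $i,j$ with $a_{ij}\ne0$. Then $A_i$ and $A_j$ are both nonzero multiples of $A$, which forces

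$$A=a_{ij}|\xi_i-\xi_j|=a_{ij}\xi_i(1-\xi_j)+a_{ij}\xi_j(1-\xi_i).$$

This is not extreme, and the claim follows.

For such a root $T$, put $U=\{j\notin T\mid a(T:j)>0\}$ and $W=M\setminus(T\cup U)$. Since $a(T:M\setminus T)=0$, we have

$$\gamma:=a(T:U)=-a(T:W)>0.$$

Put $\beta=a(U:W)$. Then $\beta-\gamma=A(\chi_W)\ge0$. Giving the labels $k,p,l$ to $T,U,W$, respectively, yields

$$\gamma\,d(k,p)-\gamma\,d(k,l)+\beta\,d(l,p)\ge0 .$$

Exchanging $l$ and $p$ gives the other inequality, so $\kappa=\beta/\gamma$ works. □

**Theorem 10.** *Fix $m$ and a facet $A$ of $\mathrm{BQP}_m$ with $g=0$ and $\alpha=0$. For all sufficiently large $n$, the number of facets of type $A$ is at least*

$$\frac12\exp\left(\frac{n^2}{100\,m^2(\kappa+1)^2}\right).$$

*For all $m,n\geq2$, the total number of facets of $\mathrm{SQSAP}_{m,n}$ is at most $(D+1)\binom{m+1}2^{D}$, where $D=m(n-1)+\binom m2\binom n2$. In particular, there are $2^{\Theta(n^2)}$ facets of type $A$.*

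*Proof.* Let $d_1,\dots,d_\nu$ span the extreme rays of $K_A$, normalized by $\sum_{k<l}d_s(k,l)=n^2/2$. Inner products and norms below are taken over unordered pairs. We bound $\nu$ from below by a union bound over random directions.

(a) Put $\rho_s(k)=\frac1n\sum_{p\in N}d_s(k,p)$, so that $\rho_s\ge0$ and $\sum_k\rho_s(k)=n$. For $k\ne l$, put

$$e_s(k,l)=d_s(k,l)-\rho_s(k)-\rho_s(l).$$

Averaging Lemma 9(b) over $p$ gives $|d_s(k,l)-\rho_s(k)|\le\kappa\rho_s(l)$. Thus $|e_s(k,l)|\le(\kappa+1)\rho_s(l)$, and likewise with $k$ in place of $l$. Therefore

$$\|e_s\|^2\le(\kappa+1)^2\sum_{k<l}\rho_s(k)\rho_s(l)\le(\kappa+1)^2n^2/2.$$

(b) Choose $w\in\{-1,1\}^{\binom N2}$ uniformly at random. Call $w$ *balanced* if $|\sum_{l\ne k}w(k,l)|\le n^{2/3}$ for all $k$. By Hoeffding's inequality this fails with probability at most $2n\exp(-n^{1/3}/2)$, which is below $1/2$ for large $n$.

(c) Let $w$ be balanced. By Lemma 9(a), we can write $\mathbf 1+\varepsilon w=\sum_s\lambda_sd_s$ with $\lambda_s\ge0$. Summing all coordinates gives $\sum_s\lambda_s\le2$. Moreover,

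$$\langle w,\mathbf 1+\varepsilon w\rangle\ge\varepsilon\binom n2-\frac{n^{5/3}}2.$$

Hence $\langle w,d_s\rangle\ge(\varepsilon/4-o(1))n^2$ for some $s$. We also have

$$|\langle w,d_s-e_s\rangle|=\Bigl|\sum_k\rho_s(k)\sum_{l\ne k}w(k,l)\Bigr|\le n^{5/3}.$$

For large $n$, every balanced $w$ thus satisfies $\langle w,e_s\rangle\ge\varepsilon n^2/5$ for some $s$.

(d) For each fixed $s$, Hoeffding's inequality and (a) give

$$\Pr\bigl[\langle w,e_s\rangle\ge\varepsilon n^2/5\bigr]\le\exp\left(-\frac{\varepsilon^2n^2}{25(\kappa+1)^2}\right).$$

By (b) and (c), these $\nu$ events together have probability at least $1/2$. The lower bound follows from Theorem 5(ii).

The upper bound uses the usual volume argument for 0/1-polytopes [15]. The polytope $\mathrm{SQSAP}^\star_{m,n^\star}$ is full-dimensional in $\mathbb R^D$, and each of its vertices has at most $b=\binom{m+1}2$ ones. Its volume is therefore at most $b^D/D!$. A triangulation using only its vertices has at most $b^D$ simplices, since each has volume at least $1/D!$. Every facet of the polytope contains a facet of one of these simplices. This gives at most $(D+1)b^D$ facets. □

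**Corollary 11.** *For every fixed $m\ge3$, the polytope $\mathrm{SQSAP}_{m,n}$ has $2^{\Theta(n^2)}$ facets.* □

For fixed $m$, copying labels from facets with at most $t$ labels produces at most $t^n2^{O(t^2)}$ facets. This is $2^{o(n^2)}$ when $t=o(n)$. Almost all the facets of type $A$ in Theorem 10 are therefore beyond the reach of such liftings.

## 6 Separation and LP bounds

**Proposition 12.** *Let $A$ be as in Theorem 5(ii), with rational coefficients, and suppose that it depends on $t$ rows. Given a rational point satisfying (2), one can find a violated facet of type $A$, or decide that there is none, in time polynomial in $n^t$ and the input size. In particular, the facets (7) for all triples of rows can be separated in polynomial time.*

*Proof.* At the given point, the left side of (6) is linear in $d$. Minimize it over the polytope $\{d\in K_A\mid\sum_{k<l}d(k,l)=1\}$, which is given by one equation and at most $n^t$ inequalities. By Theorem 5(ii), its vertices correspond to the facets of type $A$. An optimal vertex therefore solves the problem. For (7), there are $3\binom m3$ such LPs. □

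Saito's experiments [13, Section 6] compare two LP relaxations. The asymmetric one has $\sum_kx_{ik}=1$ and, for each $i<j$, a nonnegative $n\times n$ matrix with row sums $(x_{ik})_k$ and column sums $(x_{jl})_l$. The symmetric one is smaller but often gives a weaker bound. The curtain inequalities account for exactly this loss.

**Corollary 13.** *For every instance with symmetric distances, the LP with constraints (2), $y\ge0$, $z\ge0$ and (1) has the same optimal value as the asymmetric LP.*

*Proof.* The matrix for $i<j$ is a probability distribution on $N^2$ with the prescribed marginals. Once $x$ is fixed, the matrices for different pairs can be chosen independently. So $(x,y,z)$ is the symmetrization of a feasible point if and only if its part on every two rows lies in $\mathrm{SQSAP}_{2,n}$. Apply Theorem 8. □

A single new facet can be stronger than all copies of all Boolean quadric inequalities together.

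**Theorem 14.** *For every odd $m=2h+1\ge3$, there is a symmetric instance with nonnegative costs and optimal value $h^2$ that has the following properties.*

- *The LP with constraints (2), $y\ge0$, $z\ge0$ and $A^S\ge0$, for all valid inequalities $A\ge0$ of $\mathrm{BQP}_m$ and all $S$, has value $0$.*
- *Adding one facet (8) raises the value to $h^2$.*

*Proof.* Alon [1] constructed, for infinitely many $n$, triangle-free $r$-regular graphs with $r=\Theta(n^{2/3})$ and least eigenvalue $-O(n^{1/3})$. Choose such a graph $H_0$ on $N$ whose least eigenvalue is at least $-\tau r$, where $\tau=1/(2m-2)$. Extend it to a maximal triangle-free graph $H$.

Take $c=0$ and $f=1$. Put $d_{kl}=0$ for $kl\in E(H)$, and $d_{kl}=1$ otherwise, including on the diagonal. With $Q=M$, the objective equals $h^2+F_H$. The optimal value is therefore $h^2$, and (8) certifies it.

Consider the point with $x_{ik}=1/n$, $y=0$, and $z_{ikjl}=2/(rn)$ for $kl\in E(H_0)$ and $0$ otherwise. It satisfies (2) and has cost $0$. It remains to check $A^S\ge0$.

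Since $A^S=\bar A^{N\setminus S}$, we may assume $p:=|S|/n\le1/2$. Put $s=2|E(H_0[S])|/(rn)$. Regularity and the eigenvalue bound give

$$\max\{0,\ p^2-\tau p(1-p)\}\le s\le p.$$

The value of $A^S$ at our point is obtained by replacing each $\xi_i$ by $p$ and each $\xi_i\xi_j$ by $s$. So it suffices to find a random $\xi\in\{0,1\}^M$ with these moments.

We take a uniformly random subset of $M$ of random size $X\in\{0,\dots,m\}$. We need $X$ to have mean $\mu=mp$ and variance $v=m(m-1)s+\mu-\mu^2$. The attainable variances form the interval $[\theta(1-\theta),\,\mu(m-\mu)]$, where $\theta$ is the fractional part of $\mu$.

The upper bound on $v$ follows from $s\le p$. If $\mu<1$, the lower bound follows from $s\ge0$. If $\mu\ge1$, then

$$v\ge\mu(1-p)\bigl(1-(m-1)\tau\bigr)\ge\tfrac14\ge\theta(1-\theta).$$

Thus the required $X$ exists. □

## 7 Conclusion and future work

The curtain facets are the simplest case of a correspondence between facets of the Boolean quadric polytope and facets of $\mathrm{SQSAP}_{m,n}$. Together with nonnegativity they describe the two-row polytope. For every fixed $m\ge3$ they form a vanishing fraction of the facets, whereas the facets generated by any one cut cone facet attain the order $n^2$ of the exponent.

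Two classification problems remain open. In Theorem 5(iii), we have a necessary and sufficient condition on $H$ only for the inequalities $A_Q$. We also do not classify facets whose restrictions have several types or are not extreme. On the computational side, it remains to test the separation of (7) in a branch-and-cut method.
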